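# Pan-private Counting: When Exponentially Many Users Are Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $m$ users contributes at most $n$ updates to a stream, and we wish to count the users whose history lies in a fixed regular language $L$. Differential privacy allows this with constant error. Mir, Muthukrishnan, Nikolov and Wright showed that *pan-privacy*, which also protects the algorithm's memory, forces error $\Omega(\sqrt m)$ for the distinct count. We determine how much worse such counts can be.

We work with pure user-level pan-privacy against one intrusion, with constant $\epsilon$ and unbounded memory. The presence and timing of a user's updates are private. Let $U_L(n)$ be the number of users needed for expected error $\alpha m$, for a fixed $0<\alpha<1/2$. We prove that $U_L(n)$ is either $\exp(\Theta(n))$ or at most $\exp(\tilde O(\sqrt n))$, and that a decidable algebraic condition tells which. Below this gap lies an infinite hierarchy. For every fixed $k\ge1$ an explicit language has $U_L(n)=\exp(\tilde\Theta(n^{k/(2k+1)}))$, and another language has $U_L(n)=\exp(\tilde\Theta(\sqrt n))$.

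The lower bounds hold even when users arrive one after another. For that order we also prove the $\Omega(\sqrt m)$ bound for dot products and distinct counts, where the decoding argument of Mir et al. gives only a constant.

## 1 Introduction

A payment service receives a log of updates $(i,\sigma)$. Here $i\in[m]$ names a merchant, and $\sigma$ is a refund ($a$), a sale ($b$) or the opening of a session ($\#$). The updates of one merchant spell a word, its *history*. An analyst might ask for:

- the *distinct count*, the number of merchants with a nonempty history;
- the *streak count*, the number of merchants with $k$ consecutive sessions that each begin with a refund (we call this language $L_k$);
- the *parity count*, the number of merchants with an odd number of sessions that begin with a refund ($L_\oplus$).

Each needs only a finite automaton per user. Each has sensitivity one, so Laplace noise of constant size makes it differentially private [10].

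Dwork et al. [11] introduced pan-privacy, in which an intruder may also read the memory once. Mir et al. [13] observed that one noisy counter per user gives error $O(\sqrt m)$ for the distinct count, and proved that no amount of memory does better. Their proof decodes the state stolen at a single moment. As they note, it yields $\Omega(\sqrt{m_0})$, where $m_0$ is in effect the number of users whose data straddle that moment. This leaves three questions.

- Is $\sqrt m$ the whole cost of pan-privacy for counts that need a finite automaton per user? If not, which counts are the hardest?
- What levels of difficulty lie below the hardest?
- Does the cost disappear when users arrive one at a time, so that $m_0=1$?

**Our Contributions.** Always answering $m/2$ has error at most $m/2$. Fix $0<\alpha<1/2$, and let $U_L(n)$ be the number of users needed for expected error $\alpha m$ on histories of length at most $n$. For pure pan-privacy with constant $\epsilon$, as defined in Section 2, we prove the following.

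| Language | $\log U_L(n)$ | Theorem |
|---|---|---|
| every *twisted* regular language, such as $L_\oplus$ | $\Theta(n)$ | 1 |
| every other regular language | $\tilde O(\sqrt n)$ | 1 |
| an explicit star-free language $L_\infty$ | $\tilde\Theta(\sqrt n)$ | 4 |
| $L_k$, for each fixed $k\ge1$ | $\tilde\Theta(n^{k/(2k+1)})$ | 3 |

- *The hardest counts.* A language is twisted if it has periodic behavior that no permutation automaton accounts for (Definition 1). Exactly these languages need exponentially many users. In particular, the four-state language $L_\oplus$ forces error $0.49m$ already on histories of length $O(\log m)$.
- *A hierarchy.* The exponents $1/3,\,2/5,\,3/7,\dots$ all occur, and so does their limit $1/2$. No exponent lies strictly between $1/2$ and $1$.
- *Arrival order.* All these lower bounds hold with $m_0=1$. So does the $\Omega(\sqrt m)$ bound for dot products and distinct counts (Theorem 5).

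We add three comments on earlier work.

(1) Balcer et al. [5] sharpened the bound of [13] to $\Omega(\sqrt{m/\epsilon})$. McGregor et al. [12] gave a function of sensitivity one that needs linear error in the two-party model. These arguments cut the input at one place. Any cut of our streams splits at most one user, so two parties could answer with constant error. Amin et al. [3] and Cheu and Ullman [8] use privacy at all times, as we do, and [8] obtains exponential bounds for learning. In their setting each user's record arrives whole, and a single count is easy. To our knowledge, none of these works implies the bounds above.

(2) The rate $\exp(\Theta(n^{1/3}))$ also governs noisy population recovery [9, 15]. Our algorithm for $L_1$ is close in spirit to the estimators there, and we borrow their use of complex parameters. Their lower bounds concern a fixed noise channel, whereas ours cover every algorithm with a private state.

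(3) Regular languages have been classified algebraically for a model of quantum automata [2] and for quantum query complexity [1]. We use the algorithm of [1], but our classes differ from theirs. Counting letters modulo two is hardest there and is easy here.

**Map.** Section 2 defines the model and reduces upper and lower bounds to one user. Section 3 proves the gap theorem, and Section 4 proves the hierarchy. Section 5 treats $L_\infty$ and dot products. Section 6 concludes.

## 2 Preliminaries

### 2.1 Definitions and Notation

Let $\Sigma$ be a finite alphabet. Each step of a *stream* is either an update $(i,\sigma)\in[m]\times\Sigma$ or a blank $\bot$. The history $w_i$ lists the letters of user $i$ in order, and we assume $|w_i|\le n$. The goal is to estimate $|\{i:w_i\in L\}|$. Blanks are ignored when a word is tested for membership in $L$.

We write $\phi:\Sigma^*\to M$ for the morphism onto the syntactic monoid of $L$. Thus $M$ is finite, and $\phi(u)=\phi(v)$ if and only if $xuy\in L\Leftrightarrow xvy\in L$ for all words $x,y$. We put $\phi(\bot)=1$. An element of a monoid is *aperiodic* if its powers are eventually constant.

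**Definition 1.** A regular language $L$ is *untwisted* if there are a finite group $H$ and a morphism $\psi:\Sigma^*\to H$ such that $\phi(u)$ is aperiodic whenever $\psi(u)=1$. Otherwise $L$ is *twisted*.

In semigroup terms, untwisted means that the group kernel of $M$, studied by Rhodes and Tilson [16], is aperiodic. Star-free languages are untwisted, and so are languages of permutation automata.

The language $L_\oplus$ is twisted. Given $\psi$, the word $u=\#^{|H|}a^{|H|}$ has $\psi(u)=1$, while $u^j\in L_\oplus$ exactly when $j$ is odd.

Throughout, $L$, $\epsilon>0$ and $\alpha\in(0,1/2)$ are fixed. Constants, including those written $c$ and $C$, may depend on them. A tilde hides powers of $\log n$.

### 2.2 Pan-privacy

An algorithm updates a random state at each step and computes its output from the final state. It may know $m$, $n$, the stream length and the current time. Any randomness it keeps is part of the state, whose size is unrestricted. Two distributions are *$\epsilon$-close* if each is at most $\exp(\epsilon)$ times the other.

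**Definition 2.** Two streams of equal length are *neighbors* if they become identical when the updates of some one user are replaced by blanks. An algorithm is *$\epsilon$-pan-private* if, for every time $t$, the joint laws of the state at time $t$ and the output are $\epsilon$-close on neighbors.

This is the user-level notion of [11], with blanks added so that time can be public. Unlike the formal definition in [13], it does not make reorderings of a stream neighbors. This matters because our counts depend on order.

We define $U_L(n)$ as the least $m$ for which some $\epsilon$-pan-private algorithm has expected absolute error at most $\alpha m$ on every stream. Our algorithms work for every $m$ above the stated bounds.

### 2.3 From One User to Many

A *register* is a randomized automaton that reads one history and has a real readout, determined by its state. We require that its state laws after any two words of length at most $n$ be $\epsilon/2$-close. It has *range* $B$ if the readout lies in $[-B,B]$. It has *bias* $\beta$ for a function $f$ if the expected readout is within $\beta$ of $f(w)$ whenever $|w|\le n$.

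**Lemma 1.** If the indicator of $L$ has a register with bias $\alpha/2$ and range $B\ge1$, then $U_L(n)=O(B^2)$.

*Proof.* Keep an independent register for each user. Output the sum of the readouts plus Laplace noise of scale $4B/\epsilon$. The expected error is at most $\alpha m/2+B\sqrt m+4B/\epsilon$, which is at most $\alpha m$ for $m\ge CB^2$.

On neighbors that differ in user $i$, the states at time $t$ are $\epsilon/2$-close. Condition on that state. The final readouts of the other users have the same joint law on both streams. They are independent of the readout of user $i$, which lies in $[-B,B]$. So the outputs are conditionally $\epsilon/2$-close. ∎

The next lemma extends the randomly initialized counters of [11, 13].

**Lemma 2.** Consider a randomized automaton with state $(y,z)$, where $y$ lies in a finite set $Y$ and starts at $y_0$. On each letter, $z$ is updated without reference to $y$. Then $y$ is moved by a permutation determined by the letter and $z$. Suppose the laws of $z$ after any two words are $\epsilon/4$-close. If $|F|\le B$, then $w\mapsto\mathbb E F(y,z)$ has a register with bias $0$ and range $O(B|Y|)$.

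*Proof.* Put $\eta=\min(\epsilon,1)/(8|Y|)$. Start $y$ at $y_0$ with probability $\eta$ and uniformly otherwise, and forget which case occurred. Given the word and the trajectory of $z$, each value of $y$ has probability between $(1-\eta)/|Y|$ and $(1-\eta)/|Y|+\eta$. These bounds have ratio at most $\exp(\epsilon/4)$, so the laws of $(y,z)$ are $\epsilon/2$-close.

Let $\bar F(z)$ be the average of $F(\cdot,z)$ over $Y$. The readout $(F(y,z)-(1-\eta)\bar F(z))/\eta$ has the required mean and range. ∎

For lower bounds, a *private chain* is a process $X_0,\dots,X_T$ driven by a word in $(\Sigma\cup\{\bot\})^T$. The state $X_t$ is a randomized function of $t$, $X_{t-1}$ and the $t$th symbol. For each $t$, the laws of $X_t$ under any two words must be $\epsilon$-close. The same is then true under any two distributions on words.

**Lemma 3.** Let $\nu_0,\nu_1$ be distributions on $(\Sigma\cup\{\bot\})^T$, with $T\le n$ and $|\nu_0(L)-\nu_1(L)|\ge\alpha+1/2$. Suppose that for every private chain the two laws of $X_T$ have total variation distance at most $\eta$. Then $U_L(n)\ge(1/2-\alpha)/\eta$.

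*Proof.* Give the users consecutive intervals of $T$ steps, and draw their words independently. Switch the users from $\nu_0$ to $\nu_1$ one at a time. During the interval of the switched user, the states of the algorithm form a private chain. Everything afterward is post-processing. So each switch moves the output law by at most $\eta$.

Clip the output to $[0,m]$. Its mean then changes by at most $m^2\eta$ in total. Accuracy requires a change of at least $(\alpha+1/2)m-2\alpha m$. ∎

## 3 The Hardest Counts

**Theorem 1.** Let $L$ be regular. If $L$ is twisted, then $U_L(n)=\exp(\Theta(n))$. If $L$ is untwisted, then $U_L(n)\le\exp(\tilde O(\sqrt n))$. Which case holds is decidable from an automaton for $L$.

### 3.1 Prior Approach in Query Algorithms

We use the following published results.

**Theorem 2** ([17, 1, 6]). A language is star-free if and only if it is accepted by a deterministic finite automaton in which every word induces an aperiodic map on the states [17]. Membership of a word of length $n$ in a fixed star-free language can be decided with bounded error by $\tilde O(\sqrt n)$ quantum queries [1]. The acceptance probability of a quantum algorithm making $D$ bit queries is a polynomial of degree at most $2D$ [6].

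For a finite alphabet $\Gamma$, a *product function* on $\Gamma^n$ has the form $W\mapsto\prod_t\chi_t(W_t)$, with $\chi_t:\Gamma\to[-1,1]$. The *weight* of a function $f$ is the least $\sum_j|c_j|$ over all ways to write $f=\sum_jc_jf_j$ with product functions $f_j$. Weight is subadditive and submultiplicative.

**Corollary 1.** For fixed $\beta>0$, the indicator of a fixed star-free language on $\Gamma^n$ is uniformly within $\beta$ of a function of weight $\exp(\tilde O(\sqrt n))$.

*Proof.* Encode letters through a surjection $\{0,1\}^c\to\Gamma$, and reduce the error of the quantum algorithm to $\beta$ by repetition. Its acceptance probability has degree $D=\tilde O(\sqrt n)$ and lies in $[0,1]$ on the whole cube. It therefore has at most $(cn+1)^D$ nonzero Fourier coefficients, each of magnitude at most one. Once a code is fixed for each letter, every character is a product function. ∎

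### 3.2 Pan-Private Algorithm

Fix a morphism $\psi$ to a finite group $H$, and let $\Gamma=(H\times\Sigma)\cup\{\bot\}$. The *lift* $\hat w\in\Gamma^n$ of a history $w$ has $t$th letter $(\psi(w_1\cdots w_{t-1}),w_t)$ for $t\le|w|$, and is padded with blanks.

**Lemma 4.** If $f:\Gamma^n\to\mathbb R$ has weight $B$, then $w\mapsto f(\hat w)$ has a register with bias $0$ and range $O(n|H|B)$.

*Proof.* Choose a term of $f$ with probability $|c_j|/B$. Round each value of each of its factors independently to $\pm1$, preserving the mean. Pulling out signs gives
$$f(W)=B\,\mathbb E\Big[\xi\prod_{t=1}^n\chi_t(W_t)\Big],$$
where $\xi$ and the $\chi_t$ are random and $\pm1$-valued, and $\chi_t(\bot)=1$.

Let $z$ record $\xi$ and the $\chi_t$. It does not depend on the data. Take $Y=H\times\mathbb Z_{n+1}\times\{\pm1\}$, $y_0=(1,0,1)$ and $\chi_0\equiv1$. The letter $\sigma$ acts by the permutation
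$$(h,t,s)\mapsto\big(h\psi(\sigma),\ t+1,\ s\,\chi_{t+1}(h,\sigma)\big).$$
Apply Lemma 2 with $F=B\xi s$. ∎

*Proof of the upper bounds in Theorem 1.* With $H$ trivial, every indicator has weight at most $(|\Sigma|+1)^n$. Lemmas 4 and 1 give $U_L(n)\le\exp(O(n))$.

Now let $\psi$ witness that $L$ is untwisted. Define an automaton over $\Gamma$ whose states are $H\times M$ and a rejecting sink. It starts at $(1,1)$, ignores blanks, and accepts when the second coordinate is in $\phi(L)$. The letter $(h',\sigma)$ sends $(h,r)$ to $(h\psi(\sigma),r\phi(\sigma))$ if $h'=h$, and to the sink otherwise. This automaton accepts $\hat w$ exactly when $w\in L$.

Let $W\in\Gamma^*$ have a nonempty underlying word $u\in\Sigma^*$. A run on $W$ avoids the sink for at most one initial value of $h$. If $\psi(u)\ne1$, then $W^2$ sends every state to the sink. If $\psi(u)=1$, then $\phi(u)$ is aperiodic, so the action of $W^j$ is eventually constant. Hence the automaton accepts a star-free language. Apply Corollary 1 with $\beta=\alpha/2$, followed by Lemmas 4 and 1. ∎

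### 3.3 Lower Bound

We show that a private chain loses a constant fraction of certain information at every step. To locate this information we fold the Cayley graph of $M$, in the manner of Stallings [18] and Tilson [19].

Take the graph on $M$ with edges $r\xrightarrow{\sigma}r\phi(\sigma)$ for $\sigma\in\Sigma\cup\{\bot\}$. Call an edge *internal* if both ends lie in one strongly connected component. Let $\sim$ be the smallest equivalence relation on $M$ such that
$$r\sim s\iff r'\sim s'\qquad\text{for all internal edges } r\xrightarrow{\sigma}r',\ s\xrightarrow{\sigma}s'\text{ with equal labels.}\tag{1}$$
The internal edges labeled by a letter induce a partial injection on the classes. Extend each such injection to a permutation. This defines a morphism $\psi_0$ from $\Sigma^*$ to a finite group.

For the rest of this section, assume that some word $u$ has $\psi_0(u)=1$ and that $\phi(u)$ is not aperiodic. This holds whenever $L$ is twisted. Let $e$ be the idempotent power of $\phi(u)$, and put $g=e\phi(u)$. Then $g$ generates a cyclic group of order $q\ge2$ with identity $g^0=e$. Let $R$ be the component of $e$.

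**Lemma 5.** Left multiplication by the powers of $g$ acts freely on $R$ and preserves internal edges and their labels. Moreover, $gr\sim r$ for all $r\in R$.

*Proof.* The path from $e$ labeled $u^q$ is closed and passes through $g$. So its edges are internal and $g\in R$. Since $\psi_0(u)=1$, we get $g\sim e$.

Left multiplication by $g$ preserves labeled edges, so it maps $R$ into the component of $ge=g$, which is $R$. Its $q$th power is the identity on $R$, because $R\subseteq eM$. If $g^jr=r$, choose $s$ with $rs=e$ and multiply on the right to get $g^j=e$. Thus the action is free.

Finally, take an internal path from $e$ to $r$, together with its image from $g$ to $gr$. Applying (1) along the two paths gives $r\sim gr$. ∎

Consider the random walk on $R$ that follows a uniformly chosen internal outgoing edge at each step. Blanks give a loop at every vertex. So, from any start and at any time $t\ge|R|$, every vertex has probability at least $(|\Sigma|+1)^{-|R|}$.

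Start the walk at $r_0=g^J$, with $J$ uniform in $\mathbb Z_q$, and feed its labels $w$ to a private chain. By Lemma 5, $w$ is independent of $J$. Also $r_t=g^J\phi(w_{\le t})$. Let $\mu_t$ be the law of $X_t$, and define
$$f_t(x,r)=q\Pr[J=0\mid X_t=x,\ r_t=r]-1,\qquad \Phi_t=\mathbb E\,f_t(X_t,r_t)^2 .$$
Let $p_t(x,r)$ be the joint density of $(X_t,e\phi(w_{\le t}))$ with respect to $\mu_t$ and counting measure. Bayes' rule gives
$$f_t(x,r)=\frac{q\,p_t(x,r)}{\sum_{j}p_t(x,g^jr)}-1,\qquad\text{and so}\qquad\sum_{j\in\mathbb Z_q}f_t(x,g^jr)=0.\tag{2}$$

**Lemma 6.** There is $c>0$, depending only on $L$ and $\epsilon$, such that $\Phi_{t+1}\le(1-c)\Phi_t$ for $|R|\le t<T$.

*Proof.* The pair $(X_t,r_t)$ is a Markov chain, and $J$ is determined at time $0$. Hence $f_{t+1}(X_{t+1},r_{t+1})$ is the conditional expectation of $f_t(X_t,r_t)$ given $(X_{t+1},r_{t+1})$. It follows that
$$\Delta_t:=\Phi_t-\Phi_{t+1}=\mathbb E\big(f_t(X_t,r_t)-f_{t+1}(X_{t+1},r_{t+1})\big)^2 .$$

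Fix an internal edge $r\xrightarrow{\sigma}r'$ in $R$. The walk takes it at step $t+1$ with at least constant probability. Given that event, the law of $X_t$ is $\epsilon$-close to $\mu_t$. Therefore, if $X\sim\mu_t$ and $X'$ is obtained from $X$ by reading $\sigma$, then
$$\|f_t(X,r)-f_{t+1}(X',r')\|_2\le C\sqrt{\Delta_t}.$$
The same pair $(X,X')$ serves for every edge labeled $\sigma$, and the law of $X'$ is $\epsilon$-close to $\mu_{t+1}$.

Put $\delta_t(r,s)=\|f_t(\cdot,r)-f_t(\cdot,s)\|_{L^2(\mu_t)}$. For two edges in $R$ as in (1), the triangle inequality gives both
$$\delta_t(r,s)\le C\big(\delta_{t+1}(r',s')+\sqrt{\Delta_t}\big),\qquad \delta_{t+1}(r',s')\le C\big(\delta_t(r,s)+\sqrt{\Delta_t}\big).\tag{3}$$

For $r,s\in R$, write $r\approx s$ if $\delta_t(r,s)=O(\sqrt{\Delta_t})$ uniformly over all private chains and all $|R|\le t<T$. This is an equivalence relation. By (3) for blank loops, replacing $\delta_t$ by $\delta_{t+1}$ defines the same relation. Then (3) shows that $\approx$ satisfies (1) on $R$. It satisfies (1) on all of $M$ once $M\setminus R$ is made one further class. By minimality, $r\sim s$ implies $r\approx s$.

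Lemma 5 now gives $r\approx g^jr$ for all $r\in R$ and all $j$. By (2),
$$\|f_t(\cdot,r)\|_{L^2(\mu_t)}\le\frac1q\sum_j\delta_t(r,g^jr)\le C\sqrt{\Delta_t}.$$
Given $r_t=r$, the law of $X_t$ is $\epsilon$-close to $\mu_t$. Hence $\Phi_t\le C\Delta_t$, which proves the lemma. ∎

*Completion of the proof of Theorem 1.* Since $\Phi_t\le q$, Lemma 6 gives $\Phi_T\le\exp(-\Omega(T))$. The pair $(X_T,r_T)$ has density $\frac1q\sum_jp_T(x,g^jr)$, which is the same at $r=e$ and $r=g$. So (2) gives
$$\int|p_T(x,e)-p_T(x,g)|\,d\mu_T(x)\le\mathbb E|f_T(X_T,r_T)|\le\sqrt{\Phi_T}.$$
The events $e\phi(w)=e$ and $e\phi(w)=g$ each have at least constant probability. Conditioning on them therefore gives two laws of $X_T$ at distance $\exp(-\Omega(T))$.

Since $e\ne g$, there are words $x,y$ such that exactly one of $\phi(x)e\phi(y)$ and $\phi(x)g\phi(y)$ lies in $\phi(L)$. Choose a word $v$ with $\phi(v)=e$. Let $\nu_0,\nu_1$ be the two conditional laws of $xvwy$, with $T=n-|xvy|$. Then $|\nu_0(L)-\nu_1(L)|=1$. The fixed prefix can be absorbed into $X_0$, and the fixed suffix is post-processing. Lemma 3 gives $U_L(n)\ge\exp(\Omega(n))$.

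For decidability, generate the finite monoid of pairs $(\phi(u),\psi_0(u))$ and test Definition 1 for $\psi_0$. If the test passes, $L$ is untwisted. If it fails, the lower bound just proved applies, and the upper bound of Section 3.2 shows that $L$ must be twisted. ∎

## 4 Streak Counts

Let $\Sigma=\{a,b,\#\}$. A *streak* is a word in $(\#a\{a,b\}^*)^{k-1}\#a$, and $L_k$ consists of the words that contain a streak as a factor.

**Theorem 3.** For every fixed $k\ge1$,
$$\exp\big(\Omega(n^{k/(2k+1)})\big)\le U_{L_k}(n)\le\exp\big(O(n^{k/(2k+1)}\log n)\big).$$
For $k=1$ the logarithm can be removed.

### 4.1 Streak Algorithm

Put $\ell=\lceil n^{1/(2k+1)}\rceil$, $d=2k\ell^k$ and $\beta=\alpha/8$. Call a streak *short* if its length is at most $\ell$, and *long* otherwise. We use two facts: long streaks are few, and short streaks can be detected with small variance.

Both cases use a Chebyshev polynomial $T_D$, as in [14]. Let $\zeta=1-d^{-2}$, $D=\lceil d/\sqrt\beta\rceil$ and
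$$Q(x)=\frac{T_D(x/\zeta)}{T_D(1/\zeta)}=\sum_{j=0}^Dc_jx^j .$$
We have $T_D(1/\zeta)\ge1+D^2/d^2\ge1/\beta$, and the coefficients of $T_D$ have absolute sum at most $3^D$. Therefore
$$Q(1)=1,\qquad |Q|\le\beta\text{ on }[0,\zeta],\qquad\sum_j|c_j|\le4^D .$$

**Lemma 7.** The indicator that a history has no long streak has a register with bias $\beta$ and range $n^{O(d)}$.

*Proof.* Let $N(w)$ count the occurrences of long streaks. A streak that covers a position begins at one of the last $k$ symbols $\#$ up to that position, and it is determined by where it begins. Hence $N\le kn/\ell\le d^2$. So $Q(1-N/d^2)$ is within $\beta$ of the indicator.

Once the positions of its $k$ symbols $\#$ are fixed, the presence of a streak is a product function. So $N$ has weight at most $n^k$, and $Q(1-N/d^2)$ has weight $n^{O(d)}$. Apply Lemma 4 with $H$ trivial. ∎

**Lemma 8.** The indicator that a history has no short streak has a register with bias $2\beta$ and range $\exp(O(d))$.

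*Proof.* We use a noisy form of shift-register matching [4]. The *shape* of a word records its length and the positions of its symbols $\#$. The shapes of prefixes of short streaks form a rooted tree.

Each nonroot node $v$ has a set $\Sigma_v$ of letters allowed in its last position. This set is $\{\#\}$ at a marked position, $\{a\}$ directly after one, and $\{a,b\}$ otherwise. Siblings have disjoint sets. The shapes of complete streaks are leaves, and there are at most $\ell^{k-1}$ of them.

Keep a sign $z_v$ at every nonroot node, initially independent and uniform. On reading $\sigma$, update all nodes simultaneously:

- If $\sigma\in\Sigma_v$, then $z_v$ receives the old sign of its parent. The root supplies a fresh sign of mean $\lambda$, a small positive constant.
- Otherwise $z_v$ receives a fresh uniform sign.

No sign is ever duplicated. So, for a fixed history, the current signs are independent. The sign $z_v$ has mean $\lambda$ if the path to $v$ matches a suffix of the history, and mean $0$ otherwise. At most $k$ nodes match. The density of $z$ with respect to the uniform law thus lies between $(1-\lambda)^k$ and $(1+\lambda)^k$. Choose $\lambda$ so that any two such laws are $\epsilon/4$-close.

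Let $V_t$ be $1/\lambda$ times the sum of the signs at complete shapes after the $t$th letter. Signs are discarded after reaching a leaf, so the $V_t$ are independent. Their second moments are $O(\ell^{k-1})$. The mean of $V_t$ is $1$ if a short streak ends at $t$, and $0$ otherwise.

Put $\theta_j=1-\zeta^j$. Then $0\le\theta_j\le D/d^2=O(1/d)$ for $j\le D$. Define
$$F=\sum_{j=0}^Dc_j\prod_t(1-\theta_jV_t).$$
If the history has $s$ short streaks, then $\mathbb EF=Q(\zeta^s)$, which is within $\beta$ of the indicator. Since $\mathbb E(1-\theta_jV_t)^2\le1+\theta_j^2\,\mathbb EV_t^2$, we have $\mathbb EF^2\le B$ for a number
$$B=\exp\big(O(d+n\ell^{k-1}/d^2)\big)=\exp(O(d)).$$
Clipping $F$ to $[-B/\beta,B/\beta]$ changes its mean by at most $\beta$.

Finally, $F$ depends only on how often each possible value of $V_t$ has occurred. Store these frequencies in a vector $y$ of at most $\ell^{k-1}+1$ counters modulo $n+1$. Each increment is a permutation, and $\log|Y|=O(\ell^{k-1}\log n)=O(d)$. Apply Lemma 2. ∎

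*Proof of the upper bound in Theorem 3.* Run the two registers independently, each built with $\epsilon/2$ in place of $\epsilon$. One minus the product of their readouts has bias at most $4\beta=\alpha/2$ for $L_k$. Apply Lemma 1. For $k=1$ and $n\ge2$ there are no long streaks, so Lemma 8 alone suffices. ∎

### 4.2 Lower Bound

Fix a private chain and a *reference* distribution on its inputs. Let $\mu_t$ be the law of $X_t$ under the reference. For a word $u$ occupying steps $s+1,\dots,t$, define an operator between complex Hilbert spaces by
$$K_u:L^2(\mu_t)\to L^2(\mu_s),\qquad (K_uG)(x)=\mathbb E[G(X_t)\mid X_s=x,\ \text{input }u].$$
For a complex measure $P$ on such words, put $K_P=\sum_uP(u)K_u$. Independent concatenation corresponds to composition of operators. We use three facts.

- By Jensen's inequality and privacy, $\|K_u\|\le\exp(\epsilon/2)$, *however long $u$ is*. Changing the reference changes any operator norm by a factor of at most $\exp(\epsilon)$.
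- If the reference input on these steps has law $P$ and is independent of the earlier input, then $\|K_P\|\le1$.
- The final states under input distributions $\nu_0$ and $\nu_1$ have total variation distance at most $\|K_{\nu_0}-K_{\nu_1}\|$. To see this, apply the operators to an indicator.

Our hard distributions come from Chebyshev moment matching (compare [20]).

**Lemma 9.** Let $P_0,P_1$ be distributions on blocks of a fixed length, and put $P_p=(1-p)P_0+pP_1$. Let $N,d\ge1$ be integers and $0<s<1$. There are two mixtures $\nu_0,\nu_1$ of the laws $P_p^{\otimes N}$, $p\in[0,1]$, with the following properties. Under $\nu_0$ we have $p=0$ with probability at least $1-d^2s$. Under $\nu_1$ we always have $p\ge s$. For every private chain,
$$\|K_{\nu_0}-K_{\nu_1}\|\le2^{-d}\max_{p\in\mathbb C,\ |p|=2}\big\|K_{P_p^{\otimes N}}\big\|.$$

*Proof.* Let $p_0<\dots<p_d$ be the points of $[s,1]$ at which $T_d\big(\frac{1+s-2p}{1-s}\big)$ equals $(-1)^j$. Lagrange interpolation gives weights $\lambda_j$, of sign $(-1)^j$, such that $f(0)=\sum_j\lambda_jf(p_j)$ for every polynomial $f$ of degree at most $d$. Thus $\sum_j\lambda_j=1$ and $\sum_j|\lambda_j|=\tau$, where $\tau=T_d\big(\frac{1+s}{1-s}\big)$.

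Move the negative terms to the left side and divide by $(\tau+1)/2$. This gives two probability measures with equal moments up to degree $d$. One is supported on $[s,1]$. The other gives the point $0$ mass
$$\frac2{\tau+1}=1-\tanh^2\big(d\operatorname{artanh}\sqrt s\big)\ge1-d^2s .$$
Use them as the mixing measures.

The operator $K_{P_p^{\otimes N}}$ is a polynomial in $p$. By Cauchy's estimate, its $j$th coefficient has norm at most $2^{-j}$ times the stated maximum. The terms with $j\le d$ cancel, and the remaining moments differ by at most one. ∎

Next we hide the first letter of a session. Let $\ell$ be a parameter. A *random session* is $\#$ followed by slots $0,1,\dots,\ell$, filled in one of two equally likely ways.

- *Decoy:* slot $0$ holds $b$, and the other slots hold independent uniform letters from $\{a,b\}$.
- *Live:* choose $j$ uniformly in $\{1,\dots,\ell\}$. The slots before $j$ are blank, and the rest hold independent uniform letters from $\{a,b\}$.

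The *sign* of a decoy is $0$. The sign of a live session is $+1$ if its first letter after $\#$ is $a$, and $-1$ if it is $b$. Let $S$ be the operator of the signed measure obtained by multiplying the session law by the sign.

**Lemma 10.** Suppose the reference input on these steps is a random session, independent of the past. Let $G$ be a function of the state $X_{\rm end}$ after the session, and let $\xi$ be a random variable determined before it. Then
$$\|SG\|^2\le\frac{\exp(2\epsilon)}{\ell}\,\mathbb E|G(X_{\rm end})-\xi|^2 .$$

*Proof.* Let $G_j$ be the expectation of $G$, as a function of the state after slot $j$, when all later slots hold uniform letters. Put $D_j=\frac12(K_a-K_b)G_j$, where the operators act at slot $j$. Then
$$SG=\frac1{2\ell}\sum_{j=1}^{\ell}K_{\#\bot^j}D_j,\qquad\text{so}\qquad\|SG\|^2\le\frac{\exp(\epsilon)}{4\ell}\sum_j\|D_j\|^2 .$$

Now condition on a decoy. The values of $G_0,\dots,G_\ell$ along the run form a martingale that ends at $G(X_{\rm end})$. Given the past and the letter in slot $j$, its $j$th increment has mean $\pm D_j$. The increments are orthogonal to each other and to $G_0-\xi$. Hence
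$$\sum_j\mathbb E\big[|D_j|^2\mid\text{decoy}\big]\le\mathbb E\big[|G-\xi|^2\mid\text{decoy}\big]\le2\,\mathbb E|G-\xi|^2 .$$
Privacy gives $\|D_j\|^2\le\exp(\epsilon)\,\mathbb E[|D_j|^2\mid\text{decoy}]$, and the lemma follows. ∎

A *block* is an extra $\#$ followed by $k$ independent random sessions. Let $P$ be its law and $Z$ the product of its $k$ signs. Define
$$P_p=\big(1+(2p-1)Z\big)P .$$
For $p\in[0,1]$ this is a distribution, under which the block contains a streak with probability $2p\,4^{-k}$. The extra $\#$ prevents a streak from crossing between blocks. We take independent copies of $P$ as the reference.

**Lemma 11.** For complex $p$ with $|p|\le2$, we have $\|K_{P_p}\|\le1+C\ell^{-k}$.

*Proof.* Write $K_{P_p}=K_P+(2p-1)K_\#S_1\cdots S_k$. Let $F$ and $G$ be functions of unit norm of the states before and after the block. Put
$$\Delta=\mathbb E|G(X_{\rm end})-F(X_{\rm start})|^2=2-2\operatorname{Re}\langle F,K_PG\rangle .$$
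Apply Lemma 10 to $S_k$ with $\xi=F(X_{\rm start})$, and to the other sessions with $\xi=0$. This gives $\|K_\#S_1\cdots S_kG\|\le\kappa\sqrt\Delta$, where $\kappa=\exp(k\epsilon)\ell^{-k/2}$. Since $|2p-1|\le5$,
$$\operatorname{Re}\langle F,K_{P_p}G\rangle\le1-\frac\Delta2+5\kappa\sqrt\Delta\le1+\frac{25}2\kappa^2 .$$
Take the supremum over $F$ and $G$. ∎

By Lemmas 9 and 11, the two mixtures of $N$ blocks satisfy
$$\nu_0(L_k)\le d^2s,\qquad \nu_1(L_k)\ge1-\exp(-2sN4^{-k}),\qquad \|K_{\nu_0}-K_{\nu_1}\|\le2^{-d}\exp(CN\ell^{-k}).\tag{4}$$

*Proof of the lower bound in Theorem 3.* Take $s=A/N$ for a large constant $A$, and then $d=\lfloor c\sqrt N\rfloor$ for a small constant $c$. By (4), $\nu_1(L_k)-\nu_0(L_k)\ge\alpha+1/2$.

Take $\ell=\lceil A'N^{1/(2k)}\rceil$, with $A'$ large enough that $CN\ell^{-k}\le d/4$. The operator distance in (4) is then $\exp(-\Omega(\sqrt N))$. The words have length $O(N\ell)=O(N^{(2k+1)/(2k)})$, so we may take $N=\Theta(n^{2k/(2k+1)})$. Apply Lemma 3. ∎

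## 5 Extensions

### 5.1 The Exponent One Half

Add a letter $\diamond$ that separates billing periods. Let $L_\infty$ consist of the words with a factor $\diamond u\diamond$, where $u\in\{a,b,\#\}^*\setminus L_1$. In words, some billing period has no session that begins with a refund. This language shows that the gap in Theorem 1 cannot be widened by more than logarithmic factors in the exponent.

**Theorem 4.** $\exp(\Omega(\sqrt n/\log^3n))\le U_{L_\infty}(n)\le\exp(\tilde O(\sqrt n))$.

*Proof.* The language is star-free, so Theorem 1 gives the upper bound. For the lower bound we use Lemma 9 twice, much as in hardness amplification for approximate degree [7].

First apply (4) with $k=1$, $d=\lceil2\log_2n\rceil$, $s=1/(2d^2)$ and $N=\ell=\lceil4s^{-1}\ln n\rceil$. We get distributions $\pi_0,\pi_1$ on words of length $O(\log^6n)$ such that
$$\pi_0(L_1)\le\tfrac12,\qquad\pi_1(L_1)\ge1-n^{-2},\qquad\|K_{\pi_0}-K_{\pi_1}\|=O(n^{-2}).$$
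The last bound holds for every private chain and every reference. It therefore holds on any interval of this length within a longer chain.

Now let a block be a word drawn from $(1-p)\pi_1+p\pi_0$, followed by $\diamond$. Use an initial $\diamond$ and $N'=\Theta(n/\log^6n)$ such blocks, with $p=0$ as the reference. For $|p|=2$ each block operator has norm at most $1+O(n^{-2})$. Their product thus has norm $O(1)$.

At $p=0$ the word lies in $L_\infty$ with probability at most $1/n$. At $p\ge s'$ it does so with probability at least $1-\exp(-s'N'/2)$. Apply Lemma 9 with $s'=A/N'$ and degree $\lfloor c\sqrt{N'}\rfloor$, for large $A$ and then small $c$. Lemma 3 gives $U_{L_\infty}(n)\ge\exp(\Omega(\sqrt{N'}))$. ∎

### 5.2 Dot Products and Distinct Counts

We return to the statistics of [13]. Two logs hold bit vectors $x,y\in\{0,1\}^m$. A one is an update and a zero is a blank. Their dot product is $\sum_ix_iy_i$, and their joint distinct count is $\sum_i(x_i\vee y_i)$. If $x_i$ and $y_i$ arrive in the same step, a noisy counter gives constant error. A delay of one step already brings back the full cost.

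**Theorem 5.** Suppose the bits arrive in the publicly known order $x_1,y_1,x_2,y_2,\dots,x_m,y_m$. For fixed $\epsilon$, every $\epsilon$-pan-private algorithm for the dot product or the distinct count has expected error $\Omega(\sqrt m)$ on some input.

*Proof.* Let $f$ be AND or OR, and let $\omega=\exp(\mathrm i/\sqrt m)$. Take independent uniform bits as the reference. For one user, let $P(x,y)=\omega^{f(x,y)}/4$, and call the three successive states $X_0,X_1,X_2$. For $F,G$ of unit norm, put
$$\Delta=\mathbb E\big|\omega^{f(x,y)}G(X_2)-F(X_0)\big|^2=2-2\operatorname{Re}\langle F,K_PG\rangle .$$

As in [13], copy the state $X_1$ and run both continuations $y=0$ and $y=1$. Call the resulting values $G^0$ and $G^1$. Given $x$, both $\omega^{f(x,0)}G^0$ and $\omega^{f(x,1)}G^1$ are within $2\sqrt\Delta$ of $F(X_0)$ in $L^2$.

The pair $(G^0,G^1)$ is generated from $X_1$ alone, so its law given $x$ is $\epsilon$-close to its unconditional law. Under the unconditional law we therefore have
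$$\big\|\omega^{f(x,0)}G^0-\omega^{f(x,1)}G^1\big\|_2\le4\exp(\epsilon/2)\sqrt\Delta\qquad\text{for both }x=0\text{ and }x=1 .$$
Now $f(0,0)-f(0,1)-f(1,0)+f(1,1)=\pm1$. Eliminating either variable gives
$$|\omega-1|\,\|G^y\|_2\le8\exp(\epsilon/2)\sqrt\Delta\qquad(y=0,1).$$
Since $\|G^0\|_2^2+\|G^1\|_2^2=2$, we get $\Delta\ge2c/m$ for a constant $c>0$. Hence $\|K_P\|\le1-c/m$.

Let $V$ be the true value and $\tilde V$ the output. Apply the product of the $m$ operators to the conditional expectation of $\omega^{-\tilde V}$ given the final state. This yields
$$1-\frac{\mathbb E|V-\tilde V|}{\sqrt m}\le\big|\mathbb E\,\omega^{V-\tilde V}\big|\le(1-c/m)^m\le\exp(-c).$$
Thus $\mathbb E|V-\tilde V|\ge(1-\exp(-c))\sqrt m$. ∎

## 6 Concluding Remarks

The intruder reads the memory only once, but the state must be private at every step, and the resulting losses accumulate. Across users they give error $\sqrt m$ even for nearly synchronized logs. Within a user they can rule out any constant-factor improvement on the answer $m/2$ until the population is exponentially large. Extra memory changes neither conclusion. For the languages whose exponent we determined, independent registers, one per user, already attain it.

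We do not know whether a regular language can have an exponent in $(1/3,1/2)$ other than the numbers $k/(2k+1)$. We also leave open the logarithmic factors in Theorems 3 and 4, and the corresponding bounds for approximate privacy.
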